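# Cancellation of Outliers in Bayesian Modelling of a Scale Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $k$ equally credible sources agree on a scale parameter, while $l$ others tend to $0$ and $r$ others tend to $\infty$. With suitable heavy tails, the posterior is known to reject the outliers completely if $k>\max(l,r)$. We ask whether outliers on opposite sides can cancel, so that the median rule $k>|l-r|$ is enough. Consider conditionally independent sources with a common density, symmetric on the logarithmic scale. The answer is no if the outliers may move at arbitrary rates. It is yes as soon as the farthest outlier is bounded by a prescribed function of the nearest, however fast that function grows, and the rule cannot be improved. We characterize the densities that achieve it. They reject slowly: the error left by one outlier $x$ is not $O(|\log x|^{-\beta})$ for any $\beta>0$. When the common density is unknown, however, an explicit prior gives the median rule with error $O(\omega^{-1}\log^2\omega)$, for outliers whose logarithms all have order $\omega$. For independent sources with different densities, we also find all the rules by which a posterior can settle every conflict from the order of the groups alone. They are the weighted quantiles under a prescribed bound on the rates, and only the minimum or maximum over a fixed panel without one.

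**Keywords:** Bayesian robustness, conflicting information, median rule, near-Laplace tails, LE-credence, combination of experts

## 1 Introduction

A heavy-tailed Bayesian model can settle a conflict by believing one group of sources and forgetting the others. A basic question is how large the believed group has to be.

The subject goes back to De Finetti (1961), Dawid (1973) and O'Hagan (1979). See Desgagné and Angers (2007) for several outliers in a location model, and O'Hagan and Pericchi (2012) for a review. For a scale parameter, Andrade and O'Hagan (2006) obtained limited influence. Desgagné (2013) obtained full robustness, meaning convergence to the posterior given the non-conflicting values alone. With $k$ fixed values, $l$ left outliers and $r$ right outliers, all having the same sufficiently heavy tails, his condition is
$$k>\max(l,r).\tag{1}$$
It reappears for the location–scale model (Desgagné 2015) and for regression through the origin (Desgagné and Gagnon 2019). Some later results need no count of the outliers (Hamura et al. 2025), but they rely on moments of a prior that is trusted in advance. Breakdown results (Huber 1984; Marusic et al. 2025) count all outliers together.

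Under (1), a small outlier gives no help against a large one. The sample median behaves differently: it stays within the range of the fixed values whenever
$$k>|l-r|.\tag{2}$$
But the median does not forget the outliers, and its Bayesian counterpart, the log-Laplace model, keeps a power of $\sigma^{r-l}$ in the limiting posterior. Cancellation seems to require that outliers pull on the posterior, whereas full robustness requires that their pull vanish. In this paper we determine when the two can be combined. To our knowledge, the question has not been considered before.

In Section 2, we introduce near-Laplace tails. Their pull vanishes, but so slowly that all the outliers exert nearly the same force. They lie between the log-Laplace tail and the robust tails of Desgagné (2013), and they have no LE-credence.

The model is described in Section 3.1 and the main result is given in Section 3.2. For a common symmetric density and a prescribed bound on the relative rates of the outliers, full robustness holds throughout (2) if and only if the density is near-Laplace with a slope adapted to that bound. No monotonicity or differentiability is assumed. Moreover, no symmetric equivariant model goes beyond (2). In Section 3.3, we allow different densities and classify the rules that settle every conflict. In Section 3.4, we measure the partial cancellation provided by log-exponentially varying densities.

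A known density pays for cancellation with slow rejection. In Section 4, we show that a prior on the density removes this cost when the logarithms of the outliers are comparable. Section 5 contains an example, Section 6 concludes, and Section 7 contains the proofs.

## 2 Near-Laplace tails

### 2.1 Definitions

A density $f$ on $(0,\infty)$ corresponds to the density $g(u)=e^uf(e^u)$ on $\mathbb R$. Throughout, $g$ is continuous, strictly positive and bounded, and $h=-\log g$. We write $a\vee b=\max(a,b)$.

We call $g$ *long-tailed* if $h(t+u)-h(t)\to0$ as $|t|\to\infty$, for every $u$. This is the scale invariance in Proposition 3 of Desgagné (2013).

**Definition 1** (Envelope and slope). *An envelope is a continuous, strictly increasing function $\Lambda$ on $[1,\infty)$ with $\Lambda(t)\ge2t$. Its $j$th iterate is denoted by $\Lambda_j$. A slope adapted to $\Lambda$ is a non-increasing function $\psi:[1,\infty)\to(0,\infty)$ such that*
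$$\psi(t)\to0\quad\text{and}\quad\psi(\Lambda(t))\sim\psi(t)\quad\text{as }t\to\infty.$$

A slope is slowly varying, and $\psi(\Lambda_j(t))\sim\psi(t)$ for each $j$. We put $H(u)=u\psi(u)$.

**Definition 2** (Near-Laplace density). *The density $g$ is near-Laplace, with slope $\psi$ and weights $w^-,w^+>0$, if for both signs*
$$\sup_{1\le u\le t}\frac{|h(\pm(t+u))-h(\pm t)-w^\pm u\psi(t)|}{H(u)}\to0\quad\text{as }t\to\infty.\tag{3}$$

### 2.2 Properties

**Proposition 1** (Existence). *Let $\psi$ be a slope. If $h$ is locally absolutely continuous and $\pm h'(\pm t)\sim w^\pm\psi(t)$, then (3) holds. Every envelope has an adapted slope, and near-Laplace densities exist with any slope and weights.*

*Proof.* See Section 7.1.

For $\Lambda(t)=2t$, an example with $\psi(t)=1/\log(e+t)$ is
$$f(z)\propto\frac1z\exp\left(-\frac{|\log z|}{\log(e+|\log z|)}\right).\tag{4}$$
On the logarithmic scale, this is a familiar subexponential tail (Embrechts et al. 1997).

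The next proposition compares $h$ with $\rho(u)=\max(w^+u,-w^-u)$, the loss that defines quantiles (Koenker and Bassett 1978).

**Proposition 2** (Expansion). *A near-Laplace density is long-tailed, and $h(u)\sim\rho(u)\psi(|u|)$ as $|u|\to\infty$. Furthermore, as $\min(|y|,|\theta|)\to\infty$,*
$$h(y-\theta)-h(y)=[\rho(y-\theta)-\rho(y)]\,\psi(|y|\vee|\theta|)+o(H(|\theta|)).\tag{5}$$

*Proof.* See Section 7.1.

## 3 Resolution of two-sided conflicts

### 3.1 The model and notation

The observations are conditionally independent given $\sigma$, with densities $(1/\sigma)f_i(x_i/\sigma)$. Put $\theta=\log\sigma$, $y_i=\log x_i$ and $g_i(u)=e^uf_i(e^u)$. A proper prior $(1/\phi)\pi(\sigma/\phi)$ counts as one of the sources, with $y=\log\phi$ and $g(u)=e^{-u}\pi(e^{-u})$. If there is no such source, the prior is $1/\sigma$.

Let $N=\{1,\dots,n\}$ be the set of sources. The posterior density of $\theta$ given a non-empty set $S\subseteq N$ is
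$$p_S(\theta)\propto\prod_{i\in S}g_i(y_i-\theta).$$
Our results therefore apply equally to a pure location parameter. For numbers $w_i$, we write $w_S=\sum_{i\in S}w_i$.

A *pattern* is a partition $(L,K,R)$ of $N$ into sets of sizes $l\ge0$, $k\ge1$ and $r\ge0$. A *conflict* with this pattern is a sequence of data sets in which $y_i$ is fixed for $i\in K$, tends to $-\infty$ for $i\in L$, and tends to $+\infty$ for $i\in R$. Let
$$\omega=\min_{i\notin K}|y_i|,\qquad\Omega=\max_{i\notin K}|y_i|.$$

The outliers are *rejected* if $p_N(\theta)\to p_K(\theta)$ for every $\theta$. By Scheffé's theorem, the posterior of $\sigma$ then converges in total variation. A pattern is *robust* at a class of rates if the outliers are rejected in every conflict of that class, whatever the fixed values. The pattern with $K=N$ is always robust. We use three classes:

i) *power rates*: $\Omega=O(\omega)$, as when $x_i=a_is^{b_i}$ and $s\to\infty$;

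ii) *$\Lambda$-moderate rates*: $\Omega\le\Lambda_j(\omega)$ eventually, for some $j$;

iii) *arbitrary rates*: no restriction.

Power rates are the case $\Lambda(t)=2t$ of ii), and they are moderate for every envelope. The envelope $e^t$ covers all conflicts in which each outlying $|y_i|$ lies between an iterated logarithm and an iterated exponential of a common parameter.

We first bound what any model can do.

**Proposition 3** (Incompatible patterns). *Consider any model, possibly with dependent sources, in which adding a constant to all the $y_i$ translates the posterior by that constant.*

*a) If $(L,K,R)$ and $(L',K',R')$ are robust at power rates, then $L\cup K\not\subseteq L'$.*

*b) If the model is also invariant under permutations of the sources and under $(y,\theta)\mapsto(-y,-\theta)$, every pattern that is robust at power rates satisfies $k>|l-r|$.*

*Proof.* See Section 7.2.

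### 3.2 The median rule

**Theorem 1** (Median rule). *Let $\Lambda$ be an envelope, and let all sources have the same symmetric density $g$. The following conditions are equivalent:*

*i) for every $n$, every pattern with $k>|l-r|$ is robust at $\Lambda$-moderate rates;*

*ii) $g$ is near-Laplace, with a slope adapted to $\Lambda$.*

*When they hold, no other pattern is robust at these rates.*

*Proof.* See Section 7.3.

For instance, under (4) a single fixed value rejects $m$ left and $m$ right outliers at power rates, for every $m$. This holds even if the outliers on each side agree exactly with one another.

Sufficiency is a special case of the next result.

**Proposition 4** (Weighted rule). *Let the $g_i$ be near-Laplace, with weights $w_i^\pm$ and a common slope adapted to $\Lambda$. A pattern is robust at $\Lambda$-moderate rates if*
$$w_R^+<w_K^-+w_L^-\quad\text{and}\quad w_L^-<w_K^++w_R^+.\tag{6}$$

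*Proof.* See Section 7.2.

The envelope cannot be dropped, and even one pattern with $k<\max(l,r)$ has a cost.

**Proposition 5** (Limits of cancellation). *Let all sources have the same symmetric long-tailed density.*

*a) A pattern that is robust at arbitrary rates satisfies $k>\max(l,r)$.*

*b) If some pattern with $k<\max(l,r)$ is robust at power rates, then $h(t)=t^{1-o(1)}$. In that case, for any fixed values and a single outlier, $\|p_N-p_K\|_1$ is not $O(\omega^{-\beta})$ for any $\beta>0$.*

*Proof.* See Section 7.4.

The densities of Theorem 1 are long-tailed. Hence no common symmetric density achieves the median rule at arbitrary rates, although each envelope is served by some density.

### 3.3 Models that settle every conflict

Suppose that the sources split into non-empty groups $C_1,\dots,C_m$, listed from left to right. We say that $C_j$ is *believed* if the pattern $(\bigcup_{i<j}C_i,\ C_j,\ \bigcup_{i>j}C_i)$ is robust. By Proposition 3, at most one group is believed. The model is *decisive* at a class of rates if every ordered partition has a believed group. The densities may now be different and asymmetric, and nothing is assumed about their tails.

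**Theorem 2** (Decisive models). *Let $\mathcal P$ be a set of patterns on $N$, and let $\Lambda$ be an envelope.*

*a) At $\Lambda$-moderate rates, $\mathcal P$ is the set of robust patterns of some decisive model if and only if*
$$\mathcal P=\{(L,K,R):\ w_R<q<w_{K\cup R}\}\tag{7}$$
*for some weights $w_i>0$ and some $q\in(0,w_N)$ different from every $w_S$.*

*b) At arbitrary rates, $\mathcal P$ is the set of robust patterns of some decisive model if and only if, for some non-empty $D\subseteq N$, it is*
$$\{(L,K,R):\ D\cap L=\varnothing,\ D\cap K\ne\varnothing\}\tag{8}$$
*or its mirror image. If all the densities of the model are symmetric, $D$ has one element.*

*Proof.* See Section 7.5.

In a), the posterior believes the group containing a weighted quantile of the data. In b), it believes the group containing the lowest, or the highest, member of a fixed panel. With symmetric densities this means that one source always wins. The contrast recalls that between median voting (Black 1948; Moulin 1980) and dictatorship (Arrow 1951), and our use of winning coalitions in the proof comes from that literature.

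### 3.4 Special case: log-exponentially varying densities

If $zf_i(z)$ has LE-credence $(\gamma,\delta_i,\alpha_i)$ in both tails, in the sense of Desgagné (2013), then
$$h_i(u)=\delta_i|u|^\gamma+e_i(u),\quad\text{with }\exp(e_i)\text{ regularly varying at }\pm\infty.\tag{9}$$
For $0<\gamma<1$, this includes his log-GEP$_2$ densities, with $\delta_i=\delta/\tau_i^\gamma$. Such tails give partial cancellation when $\Omega/\omega$ has a given bound.

**Theorem 3** (Partial cancellation). *Assume (9), with $\delta_i>0$ and a common $\gamma\in(0,1)$. Let $\lambda\ge1$ and $c=(\lambda+1)^\gamma-\lambda^\gamma$. If*
$$\delta_K>\max(\delta_L-c\,\delta_R,\ \delta_R-c\,\delta_L),\tag{10}$$
*the outliers are rejected in every conflict with $\limsup\Omega/\omega\le\lambda$. If the reverse strict inequality holds, rejection fails in some such conflict.*

*Proof.* See Section 7.6.

An outlier thus cancels a fraction $c$ of an equally credible outlier on the other side. For equal $\delta_i$, condition (10) interpolates between (1), at $c=0$, and (2), at $c=1$. We do not treat equality in (10).

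## 4 Fast rejection with an unknown density

Proposition 5 b) concerns a known density. We now put a prior on it.

Let $g^{(0)}$ be the standard normal density, and let
$$\mu_m(u)=\tfrac12e^{-m}\exp(-e^{-m}|u|),\qquad m\ge1.$$
Fix $\varepsilon\in(0,1]$. Let $B_1,B_2,\dots$ be independent Bernoulli variables with $\Pr[B_m=1]=\varepsilon e^{-m^3}$, and define
$$g^{(m)}=(1-B_me^{-m})\,g^{(m-1)}+B_me^{-m}\mu_m.$$
Let $M$ be the largest $m$ with $B_m=1$, or $0$ if there is none. It is finite almost surely, and we take $g=g^{(M)}$. With prior probability at least $1-\varepsilon$, the corresponding $f$ is log-normal.

Given $g$ and $\theta$, the sources are independent with common density $g$. Hence
$$p_S(\theta)\propto G_S(\theta)=\mathrm E\prod_{i\in S}g(y_i-\theta).\tag{11}$$

**Theorem 4** (Unknown density). *In model (11), a pattern is robust at power rates if and only if $k>|l-r|$. In every such conflict,*
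$$\|p_N-p_K\|_1+\|p_N-p_K\|_\infty=O\!\left(\frac{\log^2\omega}{\omega}\right).$$

*Proof.* See Section 7.7.

The limit $p_K$ is computed under the same prior on $g$, so the outliers leave no trace in the inference on $\sigma$. For comparison, the pull $h'(\omega)$ of an outlier in the log-Student model has order $1/\omega$.

The mechanism is as follows. The outliers switch on one Laplace component, with scale of order $\omega/\log^2\omega$. Because they share it, their pulls are equal as well as small. Because the $B_m$ are independent, the components that describe the fixed values are unaffected.

## 5 Example

Desgagné (2013) observes that 11 fixed values can reject 10 outliers on each side. For a common log-GEP$_2$ density, Theorem 3 allows $m$ outliers on each side when $m<11/(1-c)$. Table 1 gives the resulting numbers.

Table 1: Largest $m$ such that 11 fixed values reject $m$ left and $m$ right outliers whenever $\limsup\Omega/\omega\le\lambda$.

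| Model | $\lambda=1$ | $\lambda=2$ | $\lambda=10$ |
|---|---|---|---|
| log-GEP$_2$, $\gamma=0.5$ | 18 | 16 | 13 |
| log-GEP$_2$, $\gamma=0.75$ | 34 | 27 | 18 |
| log-GEP$_2$, $\gamma=0.9$ | 82 | 61 | 38 |
| density (4) or model (11) | no limit | no limit | no limit |

Now consider $n$ experts, of whom $k$ are reliable. Each of the others errs upwards or downwards according to an independent fair coin. The errors then grow at power rates, which may be chosen after the coins are seen. By Hoeffding's inequality, (2) fails with probability at most
$$2\exp\left(-\frac{k^2}{2(n-k)}\right).$$
A large multiple of $\sqrt n$ reliable experts is therefore enough with high probability, whereas (1) requires more than $n/3$. For $n=1000$, 100 reliable experts give full robustness with probability above $0.99$, whereas (1) needs at least 334.

The usefulness of random signs is well known for the median and for $\ell^1$ decoding (Wright and Ma 2010). Here it extends to the recovery of the whole posterior given the reliable experts.

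## 6 Conclusion

Cancellation and full robustness are compatible once the relative rates of the outliers have a prescribed bound. For a common symmetric density, the best possible condition is then $k>|l-r|$, and the near-Laplace densities adapted to the bound are exactly those that achieve it. At arbitrary rates, (1) is necessary for a common symmetric long-tailed density.

The results are asymptotic in the size of the conflict, with $n$ fixed. Near-Laplace densities reject slowly, so hierarchical models like that of Section 4 seem more promising for applications. Their performance in finite conflicts remains to be studied. We have not treated a location and a scale that are both unknown.

## 7 Proofs

The letter $C$ denotes constants that do not depend on $\theta$ or on the position along the conflict. We use three facts from Bingham et al. (1987, Theorems 1.2.1, 1.5.2 and 1.5.6).

**(F1)** For a long-tailed density, $h(t+u)-h(t)\to0$ uniformly for bounded $u$.

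**(F2)** If $F$ is locally bounded on $[0,\infty)$ and regularly varying with index 1, then $F(au)/F(u)\to a$ uniformly for $0<a\le3$.

**(F3)** If $F$ is positive and continuous on $[0,\infty)$ and regularly varying, then
$$|\log F(u)-\log F(v)|\le C+C|\log(1+u)-\log(1+v)|.$$

By (F1), a long-tailed density satisfies $h(t)=o(|t|)$ and
$$\kappa=\sup_t\sup_{|u|\le1}|h(t+u)-h(t)|<\infty.$$
Since $g(t)\le e^\kappa\int_t^{t+1}g$, we also have $h(t)\to\infty$ as $|t|\to\infty$. With several densities, $\kappa$ denotes the largest of these constants.

### 7.1 Proofs of Propositions 1 and 2

**Proposition 1.** Since $\psi$ is monotone and $\psi(2t)\sim\psi(t)$, integration gives
$$h(\pm(t+u))-h(\pm t)=(1+o(1))\,w^\pm u\psi(t),$$
uniformly for $1\le u\le t$. As $u\psi(t)\le H(u)$, this implies (3).

Given $\Lambda$, put $t_0=1$, $t_{m+1}=\Lambda(t_m)$, and $\psi=1/(m+1)$ on $[t_m,t_{m+1})$. The envelope maps each of these intervals onto the next, so $\psi$ is adapted to it.

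Finally, for any slope, set $h(\pm t)=C+w^\pm\int_0^t\psi(1\vee v)\,dv$. This exceeds $\sqrt t$ for large $t$, so $e^{-h}$ is a density for a suitable $C$. ∎

**Proposition 2.** By (3), $h(\pm(t+u))-h(\pm t)\to0$ for fixed $u\ge1$. Every real number is a difference of two such $u$, so $g$ is long-tailed.

Let $\xi(t)=|h(t)-w^+H(t)|/H(t)$, which is locally bounded on $[1,\infty)$. Taking $u=t$ in (3) and using $H(2t)\sim2H(t)$ gives $\xi(2t)\le\frac23\xi(t)+o(1)$. Hence $\xi$ is bounded and tends to $0$. The left tail is treated in the same way. By (F2),
$$\sup_{|v|\le3u}|h(v)-\rho(v)\psi(u)|=o(H(u)).\tag{12}$$

If $|\theta|>|y|/2$, then $|y|$ and $|y-\theta|$ are at most $3|\theta|$, and $\psi(|y|\vee|\theta|)\sim\psi(|\theta|)$. So (5) follows from (12).

If $|\theta|\le|y|/2$, apply (3) with $u=|\theta|$ and $t=\min(|y|,|y-\theta|)\in[|y|/2,|y|]$. This gives (5) with $\psi(t)$ in place of $\psi(|y|)$. The replacement costs $o(|\theta|\psi(|y|))$, which is $o(H(|\theta|))$. ∎

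### 7.2 Proofs of Propositions 3 and 4

**Proposition 3.** Suppose that $L\cup K\subseteq L'$. Place the sets
$$L,\quad K,\quad L'\setminus(L\cup K),\quad K',\quad R'$$
at $-t,\ 0,\ t,\ 2t,\ 3t$ respectively, and let $t\to\infty$. This is a conflict at power rates with the first pattern. After subtraction of $2t$, it is one with the second pattern. The posterior laws of $\theta$ and of $\theta-2t$ would then both converge, which is impossible. This proves a).

For b), suppose for instance that $r\ge k+l$. The mirror pattern is robust and has $r$ left outliers. It can be relabelled so that these include $L\cup K$, contradicting a). ∎

Along a conflict, define
$$U(\theta)=\log\frac{p_N(0)}{p_N(\theta)}=\sum_{i\in N}[h_i(y_i-\theta)-h_i(y_i)].$$

**Lemma 1.** *Let every $g_i$ be long-tailed.*

*a) Suppose that there are $\eta,\beta,T>0$ such that, eventually along the conflict, $U(\theta)\ge\eta|\theta|^\beta$ for all $|\theta|\ge T$. Then the outliers are rejected.*

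*b) If the outliers are rejected, then $U(\theta)\ge-C$ for all $\theta$, along the whole conflict.*

*Proof.* The long-tail property gives $e^{-U(\theta)}\to p_K(\theta)/p_K(0)$. Also $|U|\le n\kappa(T+1)$ on $[-T,T]$. Under the hypothesis of a), dominated convergence gives $\int e^{-U}\to1/p_K(0)$, and a) follows.

For b), note that
$$1\ge\int_\theta^{\theta+1}p_N\ge e^{-n\kappa}p_N(\theta),\tag{13}$$
while $p_N(0)\to p_K(0)>0$. ∎

**Proposition 4.** Take $\theta>0$ and let $\min(\omega,\theta)\to\infty$. For $i\notin K$, we have
$$\omega\vee\theta\le|y_i|\vee\theta\le\Lambda_j(\omega\vee\theta),$$
so $\psi(|y_i|\vee\theta)\sim\psi(\omega\vee\theta)$. The difference $\rho_i(y_i-\theta)-\rho_i(y_i)$ equals $w_i^-\theta$ for $i\in L$, and is at least $-w_i^+\theta$ for $i\in R$. For $i\in K$, we have $h_i(y_i-\theta)\sim w_i^-H(\theta)$. Proposition 2 therefore gives
$$\begin{aligned}U(\theta)&\ge w_K^-H(\theta)+(w_L^--w_R^+)\,\theta\psi(\omega\vee\theta)-o(H(\theta))\\&\ge\big[\min(w_K^-,\ w_K^-+w_L^--w_R^+)-o(1)\big]H(\theta),\end{aligned}$$
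where we used $0\le\theta\psi(\omega\vee\theta)\le H(\theta)$. The minimum is positive by the first inequality in (6). The second inequality gives the corresponding bound for $\theta<0$. Since $H(u)\ge\sqrt u$ for large $u$, Lemma 1 a) applies. ∎

### 7.3 Proof of Theorem 1

Under ii), symmetry and Proposition 2 give $w^+=w^-$, so (6) is $k>|l-r|$. Thus i) follows from Proposition 4. The last assertion is Proposition 3 b).

Now assume i). In each conflict below, the fixed values are at $0$. With two fixed values and one outlier at $t$,
$$\frac{p_N(\theta)}{p_N(0)}=\frac{p_K(\theta)}{p_K(0)}\,e^{h(t)-h(t-\theta)}.$$
Rejection and symmetry show that $g$ is long-tailed. Only differences of $h$ matter below, so we add a constant to make $h\ge1$.

**Step 1: two inequalities.** Let $a,b\to\infty$ with $a\vee b\le\Lambda_2(\min(a,b))$, and let $u$ be any sequence of non-negative numbers. We claim that
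$$\liminf\frac{h(a+u)-h(a)+h(b-u)-h(b)}{h(u)}\ge0,\tag{14}$$
$$\limsup\frac{h(b)-h(b-u)}{h(u)}\le1.\tag{15}$$
By passing to subsequences, we may assume that $u$ is bounded or tends to $\infty$. In the first case both numerators tend to $0$, by (F1).

In the second case $h(u)\to\infty$. Take one fixed value, $m$ outliers at $-a$ and $m$ at $b$. Lemma 1 b) gives
$$h(u)+m[h(a+u)-h(a)+h(b-u)-h(b)]\ge-C_m.$$
With $m+1$ fixed values and $m$ outliers at $b$, it gives
$$(m+1)h(u)+m[h(b-u)-h(b)]\ge-C_m.$$
Divide by $mh(u)$, pass to the limit, and then let $m\to\infty$. This proves the claim. Since the sequences were arbitrary, the estimates derived from it are uniform.

**Step 2: comparison of increments.** Write $\Delta_u(t)=h(t+u)-h(t)$. Apply (14) with $(a,b)=(t,s+u)$ and with $(a,b)=(s,t+u)$, and apply (15) with $b=t+u$. Uniformly for $0\le u\le t\le s\le\Lambda(t)$, as $t\to\infty$,
$$\Delta_u(s)=\Delta_u(t)+o(h(u)),\qquad\Delta_u(t)\le(1+o(1))h(u).\tag{16}$$
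Taking $a=b=u=t$ in (14) gives $\Delta_t(t)\ge(1-o(1))h(t)$. Together with (16), this yields
$$\Delta_t(s)\sim h(t),\quad\text{uniformly for }t\le s\le\Lambda(t).\tag{17}$$

**Step 3: averaging.** For $1\le u\le t$, we have the identity
$$\int_t^{2t}\Delta_u(s)\,ds=\int_t^{t+u}\Delta_t(s)\,ds.$$
Apply (16) on the left and (17) on the right. With $\psi_0(t)=h(t)/t$, we obtain
$$\Delta_u(t)=(1+o(1))\,u\psi_0(t)+o(h(u)),\quad\text{uniformly for }1\le u\le t.\tag{18}$$

**Step 4: the slope.** By (18) and the second part of (16), $\psi_0(t)\le(1+o(1))\psi_0(u)$ uniformly for $1\le u\le t$. Hence the positive, non-increasing function
$$\psi(t)=\min_{1\le u\le t}\psi_0(u)$$
satisfies $\psi\sim\psi_0$. It tends to $0$ because $h(t)=o(t)$.

The ratio $h(u)/H(u)=\psi_0(u)/\psi(u)$ is bounded on $[1,\infty)$, and $u\psi(t)\le H(u)$ for $u\le t$. So (18) gives (3), with $w^\pm=1$.

Finally, apply (18) at the point $\Lambda(t)$ with $u=t$:
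$$\Delta_t(\Lambda(t))=(1+o(1))\,t\psi(\Lambda(t))+o(h(t)).$$
By (17), the left side is asymptotic to $h(t)\sim t\psi(t)$. Therefore $\psi(\Lambda(t))\sim\psi(t)$. ∎

### 7.4 Proof of Proposition 5

By symmetry, assume $r\ge l$. Place $L,K,R$ at $-a,0,t$. Then
$$U(t)=(k-r)[h(t)-h(0)]+l[h(a+t)-h(a)].\tag{19}$$

**Result a).** Suppose that $k\le r$. Choose $a=a(t)\ge t$ so large that $|h(a+t)-h(a)|\le1$. Then $U(t)\le l$ for large $t$. By (13), the posterior mass of $[t,t+1]$ is at least $e^{-n\kappa-l}p_N(0)$. This is incompatible with rejection.

**Result b).** Here $r>k$. Lemma 1 b) and (19) force $l>0$. Put $\zeta=(r-k)/l$ and take $a=jt$. For each $j\ge1$ and all large $t$,
$$h((j+1)t)-h(jt)\ge\zeta h(t)-C_j.$$
Summing over $j<m$ gives $h(mt)\ge\zeta(m-1)h(t)$ for all large $t$. Iteration gives
$$\liminf_{t\to\infty}\frac{\log h(t)}{\log t}\ge\frac{\log(\zeta(m-1))}{\log m}.$$
Let $m\to\infty$. Since $h(t)=o(t)$, we get $h(t)=t^{1-o(1)}$.

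With a single outlier at $t$, we have $p_N(\theta)/p_K(\theta)=\exp(Z_t-h(t-\theta))$ for a number $Z_t$. Suppose that $\|p_N-p_K\|_1=O(t^{-\beta})$, where we may take $\beta<1$. On $[0,2]$, the density $p_K$ is bounded below and the oscillation of the exponent tends to $0$. The exponent therefore tends to $0$ uniformly there, and
$$\int_0^2|Z_t-h(t-\theta)|\,d\theta=O(t^{-\beta}).$$
Thus $\int_{t-1}^th-\int_{t-2}^{t-1}h=O(t^{-\beta})$. Summation gives $h(t)=O(t^{1-\beta})$, a contradiction. ∎

### 7.5 Proof of Theorem 2

**Sufficiency.** Each of (7) and (8) selects exactly one group from every ordered partition. Since at most one group can be believed, it suffices to find a model in which the listed patterns are robust.

For (7), take near-Laplace densities with a common slope adapted to $\Lambda$, and with
$$w_i^-=qw_i/w_N,\qquad w_i^+=w_i-w_i^-.$$
Then $w_N^-=q$, so (6) is equivalent to $w_R<q<w_{K\cup R}$. Proposition 4 applies.

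For (8), define the $h_i$ up to normalizing constants as follows. For $i\in D$, let $h_i(u)=|u|^{3/4}$ if $u<0$ and $h_i(u)=u^{1/2}$ if $u\ge0$. For $i\notin D$, let $h_i(u)=|u|^{1/4}$. For a pattern in (8), subadditivity of these powers gives, for $\theta\ge1$,
$$U(\theta)\ge\theta^{3/4}-C\theta^{1/2},\qquad U(-\theta)\ge\theta^{1/2}-C\theta^{1/4},$$
whatever the rates. Lemma 1 a) applies. The mirror rule is obtained by reflection.

**Necessity: winning coalitions.** Consider a decisive model. Put $v(S)=1$ if $S\ne\varnothing$ and $(S^c,S,\varnothing)$ is robust, and $v(S)=0$ otherwise. Thus $v(\varnothing)=0$ and $v(N)=1$.

By decisiveness and Proposition 3 a), $v(S)=0$ if and only if $S\neq N$ and $(\varnothing,S^c,S)$ is robust. The same proposition shows that $v$ is monotone. Moreover,
$$(L,K,R)\text{ is robust}\iff v(R)=0\text{ and }v(K\cup R)=1.\tag{20}$$
Indeed, in the ordered partition formed by the non-empty sets among $L,K,R$, exactly one group is believed. The right side of (20) says that it is neither $R$ nor $L$.

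**Necessity in a).** Place $S$ at $t$ and $S^c$ at $0$, and call the posterior $p^{S,t}$.

If $v(S)=1$, then $p^{S,t}(t+\cdot)$ converges pointwise and in $L^1$ to a positive density. Hence $p^{S,t}\to0$ in measure on $[0,1]$. So $p^{S,t}(t+\theta)>p^{S,t}(\theta)$ for all $\theta\in[0,1]$ outside a set whose measure tends to $0$. If $v(S)=0$, the reverse strict inequality holds in the same sense. By integrability, so do the inequalities $g_i(\pm t-\theta)<g_i(-\theta)$.

Choose one pair $(t,\theta)$ satisfying all these finitely many inequalities. Direct calculation gives
$$\log\frac{p^{S,t}(t+\theta)}{p^{S,t}(\theta)}=w_S-q,$$
where
$$w_i=h_i(t-\theta)+h_i(-t-\theta)-2h_i(-\theta)>0,\qquad q=\sum_{i\in N}[h_i(-t-\theta)-h_i(-\theta)].$$
Thus $w_S>q$ if $v(S)=1$, and $w_S<q$ if $v(S)=0$. With (20), this proves (7).

**Necessity in b).** Call a source $i$ *relevant* if $v(S\cup\{i\})\ne v(S)$ for some $S$. We claim that every relevant source satisfies
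$$v(\{i\})=1\quad\text{or}\quad v(N\setminus\{i\})=0.\tag{21}$$

Suppose that (21) fails, and put $N'=N\setminus\{i\}$. Then $N'$ rejects $i$ on either side. For $S\subseteq N'$, place $S$ at $t$ and $N'\setminus S$ at $0$. Choose $T(t)\ge2t$ so large that the posteriors with $y_i=-T(t)$ and with $y_i=T(t)$ are both within $1/t$ of $p_{N'}$ in $L^1$.

Now let $t\to\infty$ and use (20) at arbitrary rates. Under the first posterior, the law of $\theta-t\,v(S)$ converges. Under the second, the law of $\theta-t\,v(S\cup\{i\})$ converges. The distance between the two posteriors tends to $0$, so $v(S)=v(S\cup\{i\})$. Thus $i$ is not relevant, which proves the claim.

Let $D$ be the set of relevant sources. It is non-empty, and $v(S)=v(S\cap D)$. If $v(\{i\})=1$ for all $i\in D$, then $v(S)=1$ exactly when $S$ meets $D$. By (20), this is the mirror image of (8).

Otherwise, some $i\in D$ has $v(\{i\})=0$, and so $v(N\setminus\{i\})=0$. Monotonicity gives $v(\{j\})=0$ for every $j$. Then (21) gives $v(N\setminus\{j\})=0$ for every $j\in D$. Hence $v(S)=1$ exactly when $D\subseteq S$, which is (8).

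With symmetric densities, the rule equals its mirror image. This forces $|D|=1$. ∎

### 7.6 Proof of Theorem 3

The densities (9) are long-tailed. By (F3),
$$|e_i(y-\theta)-e_i(y)|\le C\log(2+|\theta|)\quad\text{for all }y,\theta.\tag{22}$$
When $y$ and $y-\theta$ have opposite signs, we obtain this by comparing both values with $e_i(0)$.

Assume (10). Choose $\lambda'>\lambda$ and $\eta\in(0,\delta_K/2)$ so that (10) still holds with $\delta_K-2\eta$ in place of $\delta_K$ and $c'=(\lambda'+1)^\gamma-(\lambda')^\gamma$ in place of $c$. Eventually $\Omega\le\lambda'\omega$. For $\theta\ge0$, put
$$J(\theta)=(\delta_K-2\eta)\theta^\gamma+\sum_{i\notin K}\delta_i\big(|y_i-\theta|^\gamma-|y_i|^\gamma\big).$$

If $\theta\ge\omega$, each outlier has $|y_i|\le\lambda'\theta$. By concavity, the bracket is at least $c'\theta^\gamma$ for $i\in L$. By subadditivity, it is at least $-\theta^\gamma$ for $i\in R$. Hence $J(\theta)\ge0$.

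On $[0,\omega]$, the function $J$ is concave, with $J(0)=0$ and $J(\omega)\ge0$. So $J\ge0$ there too.

With (22), we get $U(\theta)\ge2\eta\theta^\gamma-C\log(2+\theta)$. The case $\theta<0$ is symmetric, and Lemma 1 a) gives rejection.

Conversely, suppose for instance that $\delta_K<\delta_R-c\delta_L$. Place $L,K,R$ at $-\lambda t,0,t$. Then
$$U(t)=(\delta_K+c\delta_L-\delta_R)t^\gamma+O(\log t)\to-\infty,$$
and Lemma 1 b) excludes rejection. ∎

### 7.7 Proof of Theorem 4

Necessity is Proposition 3 b). Assume that $k>|l-r|$, that $d=l+r\ge1$, and that $\Omega=O(\omega)$. Put
$$s=\sum_{i\notin K}|y_i|\asymp\omega,\qquad\|\cdot\|=\|\cdot\|_1+\|\cdot\|_\infty.$$
A quantity is *negligible* if it is $O(s^{-a})$ for every $a>0$. For $m\ge0$, write $\tau=e^m$ and
$$Q_m(\theta)=\mathrm E\Big[\prod_{i\in N}g(y_i-\theta)\,\Big|\,M=m\Big],\qquad A_m=(2\tau^2)^{-d}e^{-s/\tau}.$$
Then $G_N=\sum_m\Pr[M=m]\,Q_m$, and $\Pr[M=m]\asymp e^{-m^3}$.

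**Step 1: a global bound.** We have $g^{(0)}(u)\le e^{-|u|}$, and $g^{(j)}$ is a convex combination of $g^{(0)},\mu_1,\dots,\mu_j$. Hence
$$g^{(j)}(u)\le\exp(-e^{-j}|u|).\tag{23}$$
Since $k\ge|l-r|+1$,
$$\sum_{i\in N}|y_i-\theta|\ge s+(l-r)\theta+k|\theta|-C\ge s+|\theta|-C.$$
Therefore, on $\{M=m\}$,
$$\prod_{i\in N}g(y_i-\theta)\le Ce^{-(s+|\theta|)/\tau}.\tag{24}$$
In particular, $\|Q_m\|\le C\tau e^{-s/\tau}$.

**Step 2: only three values of $M$ matter.** Let
$$m_0=\lceil\log(s/\log^2s)\rceil,\qquad W=\{m_0-2,\ m_0-1,\ m_0\},\qquad V(m)=se^{-m}+m^3.$$
Then $m_0\sim\log s$ and $e^{-1}\log^2s<se^{-m_0}\le\log^2s$. For large $s$, the difference
$$V(m+1)-V(m)=3m^2+3m+1-(1-e^{-1})se^{-m}$$
is at least $\log^2s$ when $m\ge m_0$. It is at most $-\log^2s$ when $m\le m_0-3$, because $(1-e^{-1})e^2>4$.

With $V_*=\min_WV$, a geometric summation gives
$$\sum_{m\notin W}\Pr[M=m]\,\|Q_m\|\le C\sum_{m\notin W}e^{m-V(m)}\le Cs\,e^{-\log^2s}e^{-V_*}.$$
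On the other hand,
$$A:=\sum_{m\in W}\Pr[M=m]\,A_m\ge C^{-1}s^{-2d}e^{-V_*}.$$
So the terms with $m\notin W$ contribute negligibly to $G_N/A$.

For $m\in W$, we have $\tau\asymp s/\log^2s$. It remains to prove that
$$\|Q_m/A_m-G_K\|=O(1/\tau),\qquad m\in W.\tag{25}$$
Indeed, (25) gives $\|G_N/A-G_K\|=O(s^{-1}\log^2s)$, and the theorem follows on normalizing.

**Step 3: the outliers.** Fix $m\in W$. Let $j=\lfloor m/2\rfloor$ and $\tilde g=g^{(j)}$. Let $\mathcal E$ be the event that $B_i=0$ for all $j<i<m$. Then $\tilde g$, $\mathcal E$ and $\{M=m\}$ are independent, and $\Pr[\mathcal E^c]\le Ce^{-m^3/8}$.

By (24), the contribution of $\mathcal E^c$ to $Q_m/A_m$ has norm at most $C\tau^{2d+1}\Pr[\mathcal E^c]$. The contribution of the region $|\theta|>\omega/2$ has norm at most $C\tau^{2d+1}e^{-\omega/(2\tau)}$. Both are negligible.

On $\mathcal E\cap\{M=m\}$,
$$g=(1-1/\tau)\tilde g+\mu_m/\tau.\tag{26}$$
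For $|u|\ge\omega/2$, (23) bounds the ratio of the first term of (26) to the second by
$$2\tau^2\exp\big(-(\tau^{-1/2}-\tau^{-1})\,\omega/2\big),$$
which is negligible. Hence, for $|\theta|\le\omega/2$,
$$\prod_{i\notin K}g(y_i-\theta)=A_m\,e^{(r-l)\theta/\tau}\,(1+O(1/s)),\tag{27}$$
uniformly in $\theta$ and $\tilde g$.

**Step 4: the fixed values.** Put $P(\theta)=\prod_{i\in K}\tilde g(y_i-\theta)$, and use (26) to expand
$$e^{(r-l)\theta/\tau}\prod_{i\in K}g(y_i-\theta).$$
By (23) and $k>|r-l|$, each term containing a factor $\mu_m/\tau$ is at most $C\tau^{-2}e^{-|\theta|/\tau}$. Its norm is $O(1/\tau)$.

The remaining term is $(1-1/\tau)^ke^{(r-l)\theta/\tau}P(\theta)$. Fix $i_0\in K$. This term differs from $P(\theta)$ by at most
$$\frac C\tau(1+|\theta|)\,e^{|r-l||\theta|/\tau}P(\theta)\le\frac C\tau(1+|\theta|)\,\tilde g(y_{i_0}-\theta),\tag{28}$$
where (23) was applied to the other $k-1\ge|r-l|$ factors.

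Now $\mathrm E\tilde g\le g^{(0)}+\sum_{i\ge1}e^{-i^3-i}\mu_i$ and $\|(1+|u|)\mu_i(u)\|\le Ce^i$. Hence
$$\|(1+|u|)\,\mathrm E\tilde g(u)\|\le C.$$
So the expectation of (28) has norm $O(1/\tau)$. The same bound shows that the restriction of $\mathrm EP$ to $|\theta|>\omega/2$ has norm $O(1/\omega)$. Combining these estimates with (27) and the independence in Step 3, we obtain
$$\|Q_m/A_m-\mathrm EP\|=O(1/\tau).$$

Finally, under the unconditional prior, $g=\tilde g$ unless $M>j$. A product of translates of a density bounded by 1 has norm at most 2. Therefore $\|\mathrm EP-G_K\|\le4\Pr[M>j]$, which is negligible. This proves (25). ∎
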